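# Theory and application of regularized subproblems with at most one local non-global minimizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quadratic function has at most one local non-global minimizer when it is restricted to a Euclidean ball, and also when it is regularized by $(\sigma/p)\|x\|^p$ with $p>2$. We determine all regularizers with this property among the lower semicontinuous, extended-valued functions on $\mathbb R^n$, $n\ge2$, that grow faster than quadratically and whose domain lies in no hyperplane. Each one is the upper envelope of a curve of quadratics, which touch it along nested ellipsoids and satisfy one bilinear inequality. Thus the count of local minimizers alone forces an exact dual problem in one variable. Compact trust regions, powers of norms and polynomials can have the property only if they are Euclidean in a suitable sense. The $p$-regularized subproblem loses it under every ellipsoid constraint other than a ball centred at the origin. On the other hand, we construct non-radial regularizers that have it. They combine several powers of several seminorms and can enforce an ellipsoid constraint through a barrier.

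**Keywords:** trust-region subproblem; weighted regularization; local non-global minimizer; hidden convexity; Schwarzian derivative

**AMS Subject Classification:** 90C26; 90C46; 52A20

## 1. Introduction

Newton-type methods compute a step from a quadratic model $m(x)=\frac12x^THx+c^Tx$, where $H$ is symmetric and may be indefinite. A second term keeps the step short, which gives
$$
(R\text{-RS})\qquad \min_{x\in\mathbb R^n}\ \{g(x)=m(x)+R(x)\}.
$$
When $R$ is the indicator of a Euclidean ball, this is the trust region subproblem (TRS) [6]. When $R=(\sigma/p)\|x\|^p$ with $\sigma>0$ and $p>2$, it is the $p$-regularized subproblem ($p$-RS), of which cubic regularization [14] is the best known case.

The two problems have nearly the same theory. One multiplier certifies global optimality, and there is at most one local non-global minimizer. The latter fact is due to Martínez [12] for (TRS) and to Hsia, Sheu and Yuan [9] for ($p$-RS). The authors of [9] conclude that the two devices are practically interchangeable. They propose ($p$-RS) with one ellipsoid constraint as a substitute for the Celis–Dennis–Tapia (CDT) problem [5].

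Later work has ordered the stationary values of both problems [16], proved strong duality for a class of radial regularizers [17], and studied the local minimizers under one general quadratic constraint [1]. It is also known that uniqueness of the local non-global minimizer can fail for convex radial regularizers [15]. All these results start from a given $R$ built on a single quadratic function.

We solve the converse problem: which functions $R$ give a subproblem that behaves like (TRS)? No convexity, smoothness or symmetry is assumed. To our knowledge, no such classification was available.

Throughout, $n\ge2$. A *regularizer* is a lower semicontinuous (lsc) function $R:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ whose domain lies in no hyperplane and which satisfies $R(x)/\|x\|^2\to+\infty$ as $\|x\|\to\infty$. We call $R$ *two-well* if $g$ has at most two strict local minimizers for every $(H,c)$.

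A *quadratic* is a polynomial $q$ of degree at most two. Its polar form
$$
q[x,y]=q(x)+\tfrac12\nabla q(x)^T(y-x)
$$
is symmetric and affine in each argument, and $q[x,x]=q(x)$.

**Definition 1.** A *chain* is a $C^1$ curve of quadratics $q_t(x)=\frac12x^TQ_tx+b_t^Tx+a_t$, defined on an open interval $I$, with the following properties.

* **(C1)** Each set $E_t=\{x:\dot q_t(x)\le0\}$ is an ellipsoid, and $E_s\subseteq E_t$ for $s<t$.
* **(C2)** $(q_t-q_s)[x,y]\le0$ whenever $s<t$, $x\in E_s$ and $y\in E_t$.
* **(C3)** $\lambda_1(Q_t)\to+\infty$ as $t\uparrow\sup I$.

Its *envelope* is $\sup_{t\in I}q_t$. We put $K=\bigcap_tE_t$ and $\Omega=\bigcup_tE_t$.

For example, (TRS) with radius $\rho$ comes from $q_t=\frac t2(\|x\|^2-\rho^2)$, $t>0$. For differentiable $R$ we also use the error of the trapezoidal rule,
$$
T(x,y)=\tfrac12\big(\nabla R(x)+\nabla R(y)\big)^T(y-x)-R(y)+R(x).
$$
It is antisymmetric and does not change when a quadratic is added to $R$. Our main results are the following.

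**THEOREM 1.1.** *For a regularizer $R$, the following are equivalent.*

* *(a) $R$ is two-well.*
* *(b) For every $H$ and almost every $c$, ($R$-RS) has at most one local non-global minimizer.*
* *(c) $R$ is the envelope of a chain.*

*If $R$ is finite and $C^1$, they are also equivalent to:*

* *(d) There are no points $x,y,z$ such that $T(x,y)$, $T(y,z)$ and $T(z,x)$ are all positive.*

For instance, $R=\|x\|^4$ gives $T(x,y)=(\|y\|^2-\|x\|^2)\|y-x\|^2$, so (d) is immediate. For $C^3$ curves, Theorem 4.5 turns (C2) into a sign condition on a matrix Schwarzian derivative. We can also say exactly when the word "almost" may be dropped.

**THEOREM 1.2.** *For a regularizer $R$, ($R$-RS) has at most one local non-global minimizer for every $(H,c)$ if and only if $R$ is the envelope of a chain and does not coincide with a quadratic on any segment in $\Omega\setminus K$.*

The chain supplies the global theory as well.

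**THEOREM 1.3.** *Let $R$ be the envelope of a chain. For every $(H,c)$,*
$$
\min_x g(x)=\sup_{t\in I}\ \inf_x\{m(x)+q_t(x)\}.\tag{1}
$$
*Suppose that $x^*$ lies outside one ellipsoid of the chain and in the interior of another. Then $x^*$ is a global minimizer if and only if, for some $t\in I$,*
$$
\dot q_t(x^*)=0,\qquad (H+Q_t)x^*=-c-b_t,\qquad H+Q_t\succeq0.\tag{2}
$$
*In that case the set of global minimizers is $(x^*+\ker(H+Q_t))\cap\partial E_t$.*

For ($p$-RS), one may take $Q_t=tI_n$ and $b_t=0$, with $\dot q_t(x^*)=0$ meaning $t=\sigma\|x^*\|^{p-2}$. Then (2) is the optimality condition of [9]. There, hidden convexity and the count of local minimizers are separate results. Theorems 1.1 and 1.3 show that the second implies the first, in the form (1), for every regularizer.

Within the familiar families, the property is rigid.

**THEOREM 1.4.** *Let $R$ be a two-well regularizer and let $p>2$.*

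* *(i) If $R=\delta_X$ with $X$ compact, then $X$ is an ellipsoid or the boundary of one.*
* *(ii) If $R=N^p$ for a norm $N$, then $N(x)=\|Bx\|$ with $B$ invertible.*
* *(iii) If $R$ is a polynomial, then it is a quadratic plus a function of $\|Bx-b\|^2$, with $B$ invertible.*
* *(iv) If $R=(\sigma/p)\|x\|^p+\delta_X$, where $X$ is closed and convex with non-empty interior, then $X$ is $\mathbb R^n$ or a ball centred at the origin.*

By (iv), the substitute for the CDT problem proposed in [9] does not in general keep the theory of (TRS). A different way of combining the same ingredients does keep it.

**THEOREM 1.5.** *Let $p_k>2$ and $\gamma_k=1-2/p_k$ for $k=1,\dots,l$. Suppose that $\sum_kB_k^TB_k\succ0$ and that $e$ is a convex quadratic which is negative somewhere. Then, for any vectors $d_k$,*
$$
R(x)=\sup_{t>0}\Big\{\sum_{k=1}^l t^{\gamma_k}\|B_kx-d_k\|^2+t\,e(x)\Big\}\tag{3}
$$
*is the envelope of a chain, and ($R$-RS) has at most one local non-global minimizer for every $(H,c)$.*

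With $e=-1$, the function (3) is within constant factors of $\sum_k\|B_kx-d_k\|^{p_k}$. With $l=1$, it includes
$$
R(x)=\frac{\sigma}{p}\,\frac{\|x\|^p}{(\theta^2-\|Ax+b\|^2)^{p/2-1}}\qquad\text{on }\{\|Ax+b\|<\theta\},\tag{4}
$$
provided this set is non-empty. This regularizer has order $p$ and enforces the CDT constraint, yet the subproblem has no duality gap.

Theorem 1.1 is close in spirit to Banchoff's classification of surfaces with the spherical two-piece property [3]. Our passage to contact sets in Lemma 3.1 is borrowed from Kuiper's method of top-sets in that subject; see [4].

**Notation.** An ellipsoid is solid and compact, with non-empty interior. Segments have positive length. The indicator $\delta_X$ is $0$ on $X$ and $+\infty$ elsewhere. Local minimizers are required to have finite value. A dot denotes $d/dt$, and $\lambda_i(S)$ is the $i$th smallest eigenvalue of $S$. Given a chain, we write $L_t=m+q_t$ and $S_t=H+Q_t$.

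## 2. Characterization of the global minimizers

In this section $R$ is the envelope of a chain. Condition (C2) is not used. By (C1), $\dot Q_t\succ0$, so each eigenvalue of $S_t$ is strictly increasing in $t$.

Fix $x$. The function $t\mapsto q_t(x)$ strictly increases while $x\notin E_t$, is constant while $x\in\partial E_t$, and strictly decreases once $x\in\operatorname{int}E_t$. These phases occur in this order, although some may be absent. Hence
$$
q_t(x)=R(x)\iff x\in\partial E_t,\qquad\qquad R=\lim_{t\downarrow\inf I}q_t\ \text{ on }K.\tag{5}
$$
Together with (C3), this shows that $R$ is a regularizer.

*Proof of Theorem 1.3.* The inequality $\ge$ in (1) is clear. Let $\gamma<\min g$, and suppose that $N_t=\{L_t<\gamma\}$ is non-empty for every $t$. By (5), $N_t$ misses $\partial E_t$. If $S_t\succ0$, then $N_t$ is convex. Otherwise, every point of $N_t$ starts a half-line contained in $N_t$. In both cases, $N_t$ lies wholly inside or wholly outside $E_t$.

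Having a point of $N_t$ in $\operatorname{int}E_t$ is an open condition on $t$, and so is having one outside $E_t$. Since $I$ is connected, the same alternative holds for all $t$.

If the sets lie inside, they are bounded, and $N_s\subseteq N_t$ for $s<t$. If they lie outside, then $N_t\subseteq N_s$ for $s<t$, and $N_t$ is bounded for large $t$ by (C3). In either case their closures have a common point $x$. Then $g(x)=\sup_tL_t(x)\le\gamma$, a contradiction. This proves (1).

If (2) holds, then $g\ge L_t\ge L_t(x^*)=g(x^*)$. A point gives equality throughout exactly when it lies on $\partial E_t$ and minimizes $L_t$. This describes the solution set.

Conversely, let $x^*$ be a global minimizer as in the statement, and let $(t_j)$ be a maximizing sequence in (1). Then $q_{t_j}(x^*)\to R(x^*)$. The function $t\mapsto q_t(x^*)$ strictly increases near $\inf I$ and strictly decreases near $\sup I$, so a subsequence converges to some $t\in I$. We obtain $L_t\ge g(x^*)=L_t(x^*)$, which gives (2). ∎

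**Remark 1.** The dual can be searched by bisection. If $S_t\succ0$, let $x(t)$ minimize $L_t$. When $\dot q_t(x(t))\le0$, we have $L_{t'}(x(t))\le L_t(x(t))$ for all $t'>t$, so no larger parameter is better. When $\dot q_t(x(t))>0$, no smaller one is better. Thus $\dot q_t(x(t))$ plays the role of the secular function.

The next lemma treats the two ends of the chain.

**LEMMA 2.1.** *Every local minimizer of $g$ lies in $\Omega$. A local minimizer that is interior to every $E_t$ is global.*

*Proof.* Let $x$ be a local minimizer. Since $g$ is bounded below, $g+k\|\cdot-x\|^2\ge g(x)$ for some $k$. By (1), there are $t_j$ with
$$
L_{t_j}+k\|\cdot-x\|^2\ge g(x)-1/j.
$$
Thus the $q_{t_j}$ lie between a fixed quadratic and $R$. Non-negative quadratics that are bounded at $n+1$ affinely independent points have bounded coefficients. We may therefore assume that $q_{t_j}\to q$. The limit satisfies
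$$
q\le R,\qquad q(x)=R(x),\qquad \nabla(m+q)(x)=0.
$$

By (C3), the $t_j$ stay away from $\sup I$. If $x\notin\Omega$, then $q_t(x)$ is strictly increasing, which contradicts $q_{t_j}(x)\to R(x)$.

If $x$ is interior to every $E_t$, then $q_t(x)$ is strictly decreasing. Hence $t_j\to\inf I$, and $q=R$ on $K$. Take any line through $x$. If it meets $K$ in a segment, then $g=m+q$ there, and local minimality shows that $m+q$ is convex on the line.

Otherwise, both ends of the chord that $E_{t_j}$ cuts from the line tend to $x$. For large $j$, we have $L_{t_j}=g\ge g(x)\ge L_{t_j}(x)$ at these ends. So $L_{t_j}$ is convex on the line, and so is its limit. Therefore $m+q$ is convex, and $g\ge m+q\ge g(x)$. ∎

## 3. The number of local non-global minimizers

A *well* of an lsc function $f$ is a bounded open set $U$ with $\inf_Uf<\min_{\partial U}f$. Each well contains a local minimizer, and each strict local minimizer lies in arbitrarily small wells. A well survives small linear perturbations of $f$.

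If lsc functions $f_k$ increase pointwise to $f$, their minima on a compact set converge to that of $f$. Hence
$$
\text{each well of }f\text{ is a well of }f_k\text{ for all large }k.\tag{6}
$$
In the next lemma, the term two-well is also applied to functions on affine subspaces and to indicators of arbitrary compact sets.

**LEMMA 3.1.** *Let $R$ be lsc and not identically $+\infty$.*

* *(i) For each $H$ and almost every $c$, the local minimizers of $g$ are strict and have distinct values.*
* *(ii) $R$ is two-well if and only if no $g$ has three disjoint wells. For a regularizer, this is equivalent to Theorem 1.1(b).*
* *(iii) If $R$ is two-well, so is its restriction to any affine subspace. So is $\delta_C$, where $C=\{q=R\}$ for any quadratic $q\le R$.*

*Proof.* (i) Let $B$ be a closed ball with rational centre and radius that meets $\operatorname{dom}R$. The function $v_B(c)=\min_Bg$ is finite and concave, so it is differentiable almost everywhere. At a point of differentiability, $\nabla v_B(c)$ is the only minimizer in $B$. Moreover, $\nabla v_B=\nabla v_{B'}$ almost everywhere on $\{v_B=v_{B'}\}$, so this set is null when $B$ and $B'$ are disjoint. There are countably many such balls.

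(ii) Three strict local minimizers give three disjoint wells. Three disjoint wells persist for an open set of $c$, and by (i) they contradict both (a) and (b) of Theorem 1.1. Finally, let $R$ be a two-well regularizer. By (i), for almost every $c$ there are at most two local minimizers, and one of them is global.

(iii) For an affine subspace $\Lambda$, apply (6) and (ii) to
$$
m+R+k\operatorname{dist}(\cdot,\Lambda)^2\ \uparrow\ m+R+\delta_\Lambda .
$$
For $C$, apply them to $m+k(R-q)\uparrow m+\delta_C$. ∎

**THEOREM 3.2.** *The envelope of a chain is two-well.*

*Proof.* Suppose that $g$ has three disjoint wells. By (6), so has $f=\max_{t\in[a,b]}L_t$ for a sufficiently large compact interval $[a,b]\subset I$.

The matrix $S_t$ is singular for at most $n$ values of $t$. After a small change of $c$, we may assume that $L_t$ has no stationary point at these values. By Lemma 3.1(i), we may also assume that $f$ has two strict local non-global minimizers $x_1,x_2$.

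Let $x$ be one of them, and let $J$ be the interval of $t\in[a,b]$ with $L_t(x)=f(x)$. First-order optimality gives $0\in\operatorname{conv}\{\nabla L_t(x):t\in J\}$. If $J$ is not a point, the nested ellipsoids $E_t$, $t\in J$, all have $x$ on their boundary. The vectors $\nabla\dot q_t(x)$ are then parallel, so $\{\nabla L_t(x):t\in J\}$ is already convex. Hence $\nabla L_t(x)=0$ for some $t\in J$.

Since $x$ is not global, $S_t\not\succeq0$. If $x\notin\partial E_t$, then $t\in\{a,b\}$ and $f=L_t$ near $x$, which would force $S_t\succeq0$. So $x\in\partial E_t$. As $f=L_t$ on $\partial E_t$, the matrix $S_t$ is positive semidefinite on the tangent hyperplane at $x$. It is therefore non-singular with exactly one negative eigenvalue.

Let $t_1,t_2$ be the parameters obtained for $x_1,x_2$. They are distinct, say $t_1<t_2$. On $[t_1,t_2]$ we have $\lambda_1(S_t)<0<\lambda_2(S_t)$. Let $x(t)$ be the stationary point of $L_t$, and put $d(t)=L_t(x(t))$. Since $L_t[x(t),y]=d(t)$ for all $y$,
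$$
\dot d(t)=\dot q_t(x(t)),\qquad d(t)-d(s)=(q_t-q_s)[x(s),x(t)].\tag{7}
$$
In particular, $\dot d(t_1)=\dot d(t_2)=0$. Suppose that $(s,t)$ is a maximal subinterval on which $\dot d>0$. Then $x(s)\in\partial E_s$ and $x(t)\in\partial E_t$. So (C2) and (7) give $d(t)\le d(s)$, which is impossible. Hence $d$ is non-increasing on $[t_1,t_2]$.

Choose $w$ with $w^TS_{t_2}w<0$. Then $w^TS_tw<0$ for $t\le t_2$, so $w$ is not tangent to $\partial E_{t_1}$ at $x_1$. As $t\downarrow t_1$, there are therefore numbers $\alpha(t)\to0$ with $y(t)=x(t)+\alpha(t)w\in\partial E_t$. They satisfy
$$
f(y(t))=d(t)+\tfrac12\alpha(t)^2w^TS_tw\le d(t_1)=f(x_1).
$$
Since $x_1$ is strict, $y(t)=x_1$ and $\alpha(t)=0$ for $t$ near $t_1$. Thus $\nabla(q_t-q_{t_1})(x_1)=0$ for these $t$, and so $\nabla\dot q_{t_1}(x_1)=0$. This is impossible at a boundary point of $E_{t_1}$. ∎

**Remark 2.** For (TRS), the second identity in (7) gives the classical ordering of stationary values by their multipliers [8]; see also [16]. Here it replaces the convexity properties of the secular function used in [9,12].

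**THEOREM 3.3.** *Let $R$ be the envelope of a chain. Some $g$ has two local non-global minimizers if and only if $R$ coincides with a quadratic on a segment in $\Omega\setminus K$. This cannot happen if (C2) is strict whenever $x\ne y$.*

*Proof.* Let $x_1,x_2$ be distinct local non-global minimizers, and let $\Lambda$ be the line through them. Suppose that both are strict local minimizers of $g|_\Lambda$. Then both are strict local non-global minimizers of $g+\varepsilon\operatorname{dist}(\cdot,\Lambda)^2$ for small $\varepsilon>0$. Two small balls around them are wells, and so is a large ball with the closures of these two removed. This contradicts Theorem 3.2.

So we may assume that $x_1$ is a limit of other points of $\Lambda$ with the same value. These cannot be interlaced infinitely often with points of larger value, because $g|_\Lambda$ does not have three disjoint wells. Hence $g$ is constant on a short segment ending at $x_1$, and this segment consists of local non-global minimizers.

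By Lemma 2.1, the segment lies in $\Omega$. If it lay in $K$, its midpoint would be interior to every $E_t$, and hence global. So a subsegment lies in $\Omega\setminus K$, and $R$ is quadratic on it.

Conversely, let $R$ be quadratic on a closed segment $\Gamma\subset\Omega\setminus K$. For $y\in\Gamma$, put $t(y)=\min\{t:y\in E_t\}$. Then $y\in\partial E_{t(y)}$, and the numbers $t(y)$ lie in a compact subinterval of $I$. Take distinct inner points $x',x$ of $\Gamma$ with $t(x')\le t(x)=s$. The line $\Lambda$ of $\Gamma$ crosses $\partial E_s$ transversally at $x$, and its points beyond $x$ are outside $E_s$.

Let $\ell=\dot q_s[x,\cdot]$, an equation of the tangent hyperplane at $x$. By (5), $R-q_s=k\ell^2$ on $\Gamma$ for some $k>0$. Let $y$ be an inner point of $\Gamma$ beyond $x$, and put $D=q_{t(y)}-q_s$. On $\Gamma$, $D$ touches $k\ell^2$ from below at $y$. Therefore
$$
D[x,y]=k\ell(x)\ell(y)=0.
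$$
This is equality in (C2) with $x\neq y$, which proves the last assertion.

The affine function $D[\cdot,y]$ is non-positive on $E_s$ and vanishes at $x$, so it is a multiple of $\ell$. Evaluation at $y$ gives $D[\cdot,y]=k\ell(y)\ell$. Thus $D$ and $k\ell^2$ have the same value and gradient at $y$. Consequently $R-q_s-k\ell^2\ge-M\|\cdot-y\|^2$, with $M$ independent of $y$.

It follows that each such $y$ is a local minimizer, with value $0$, of
$$
R-q_s-k\ell^2+M\operatorname{dist}(\cdot,\Lambda)^2.
$$
This function is negative at the other end of the chord $E_s\cap\Lambda$, so none of these minimizers is global. ∎

## 4. Characterization of the regularizers

We now recover the chain from $R$. The first step is the case of a trust region.

**PROPOSITION 4.1.** *Let $X$ be compact and contained in no hyperplane. If $\delta_X$ is two-well, then $X$ is an ellipsoid or the boundary of one.*

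*Proof.* Choose coordinates in which the ellipsoid of least volume containing $X$ is the unit ball. Let $Y$ be the part of $X$ on the unit sphere. By John's theorem [10], $Y$ affinely spans $\mathbb R^n$. By Lemma 3.1(iii), $\delta_Y$ and its restrictions to planes are two-well.

Consider the circle through three points of $Y$. If it is not contained in $Y$, let $a,b\in Y$ be the ends of a missing open arc, and let $z$ be a third point of $Y$ on the circle. Multiply an equation of the chord $ab$ by an equation of the tangent at $z$. With suitable signs, the product is non-negative on this section of $Y$ and vanishes there exactly at $a,b,z$. These are three strict minimizers, a contradiction.

Thus $Y$ contains the circle through any three of its points. Stereographic projection from a point of $Y$ maps the rest of $Y$ to a set that contains the line through any two of its points, that is, to an affine subspace. Since $Y$ lies in no hyperplane, $Y$ is the whole sphere.

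Next, if a line section of $X$ has at least three points, then it is an interval. Otherwise, after a reflection, it has a gap $(a,b)$ and a largest point $z>b$. A concave parabola with vertex in $(b,z)$ then has strict local minimizers at $b$, at $z$ and at the smallest point.

Hence, if $X$ contains a point of the open ball, it contains every chord through that point and is the whole ball. ∎

Let $R$ be a regularizer. A *minorant* is a quadratic $q\le R$. Its contact set $C(q)=\{q=R\}$ is compact. We call $q$ *full* if $C(q)$ lies in no hyperplane, and then write $E(q)=\operatorname{conv}C(q)$. The *trace* of $q$ is $\operatorname{tr}\nabla^2q$.

By lower semicontinuity and growth, $(R-q)/(1+\|x\|^2)$ has a positive lower bound on every closed set disjoint from $C(q)$. In particular,
$$
\text{if a quadratic }r\text{ is negative on }C(q),\text{ then }q+\varepsilon r\le R\text{ for small }\varepsilon>0.\tag{8}
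$$
Both (a) and (d) will be used through the following condition.

> **(U)** Every full minorant $q$ satisfies $\partial E(q)\subseteq C(q)$. Moreover, for $x\in\operatorname{int}E(q)$ and $\|w\|=1$, the function $\psi(s)=(R-q)(x+sw)/s^2$, $s>0$, is non-increasing while $x+sw\in E(q)$ and non-decreasing afterwards.

**LEMMA 4.2.** *Condition (a) of Theorem 1.1 implies (U). So does (d), when $R$ is finite and $C^1$.*

*Proof.* Write $h=R-q$, $C=C(q)$ and $E=E(q)$.

Assume (a). Lemma 3.1(iii) and Proposition 4.1 give $\partial E\subseteq C$. Let the line $x+sw$ meet $\partial E$ at $s_-<0<s_+$. If the monotonicity fails, there are $s_1,s_2>0$ and $k>0$ such that $s_1$ lies strictly between $s_+$ and $s_2$, and $\psi(s_2)<k<\psi(s_1)$.

The coercive function $h(x+sw)-ks^2$ is negative at $s_-,s_+,s_2$. It is non-negative at $0$ and $s_1$, which separate these three points. It thus has three disjoint wells, contrary to Lemma 3.1.

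Now assume (d). For each $y$, define the affine function $\mu_y(x)=\frac12\nabla h(y)^T(y-x)-h(y)$. Then
$$
T(a,y)=\mu_y(a)\ \text{ for }a\in C,\qquad \frac{d}{ds}\frac{h(x+sw)}{s^2}=\frac{2\mu_{x+sw}(x)}{s^3}.\tag{9}
$$

Suppose that $\mu_y(a)>0>\mu_y(b)$ for some $a,b\in C$. We may take $a$ to be the last point of $C$ on the ray from $b$ through $a$. By (9) and the mean value theorem, there are points $a'$ on this ray, arbitrarily near $a$, with $T(b,a')>0$. Also $T(a',y)>0$ by continuity, and $T(y,b)>0$. This contradicts (d).

So $\mu_y$ does not change sign on $E$. If $h(y)>0$, then $\mu_y(y)<0$, so $\mu_y\not\equiv0$ and $\mu_y$ has no zero in $\operatorname{int}E$. By (9), $\psi$ has no critical point at which it is positive. In particular, $\psi$ is quasiconvex.

It remains to show that $\partial E\subseteq C$. This is clear if $h=0$ on $\operatorname{int}E$. Otherwise, take $x\in\operatorname{int}E$ with $h(x)>0$. On each ray from $x$, $\psi$ tends to $+\infty$ at both ends, so its minimum is zero. Thus each ray meets $C$.

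If some $x'\in C$ were interior to $E$, consider the ray that starts just behind $x'$ and passes through $x'$ and $x$. Along it, $\psi$ is zero, then positive, then zero again, contradicting quasiconvexity. Hence $C=\partial E$. ∎

**LEMMA 4.3.** *Assume (U). Full minorants exist. Moreover, let $q_0$ be one, with trace $t_0$, and let $x_0\in\operatorname{int}E(q_0)$. Then:*

* *(i) every $t>t_0$ is the trace of a full minorant;*
* *(ii) $R(x_0)=\sup\{q(x_0):q\text{ is a full minorant}\}$;*
* *(iii) $E(q_0)$ is an ellipsoid.*

*Proof.* Choose finitely many $x_i\in\operatorname{dom}R$ such that every quadratic vanishing at them vanishes on $\operatorname{dom}R$. As $q$ ranges over the minorants, the vectors $(q(x_i))_i$ form a closed set that is bounded above in each coordinate. So some minorant $q$ maximizes $\sum_iq(x_i)$. If $C(q)$ lay in a hyperplane $\{\ell=0\}$, then (8) with $r=\ell^2-\eta$ and small $\eta>0$ would improve it. Thus $q$ is full.

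For real $t$, define
$$
v(t)=\sup\{q(x_0):q\le R,\ \operatorname{tr}\nabla^2q=t\}.
$$
The feasible set is non-empty. An unbounded maximizing sequence, after normalization, would have a limit $r\ne0$ that is harmonic, non-positive on $\partial E(q_0)$ and non-negative at $x_0$. The strong maximum principle excludes this. So $v(t)$ is finite and attained. The function $v$ is concave, hence continuous. The maximum principle applied to $q-q_0$ also gives
$$
v(t)<v(t_0)=q_0(x_0)\le R(x_0)\qquad\text{for }t>t_0.
$$

Suppose that $v(t)<R(x_0)$, and let $q$ attain $v(t)$. Then $x_0\notin C(q)$. By (8), no harmonic quadratic is negative on $C(q)$ and positive at $x_0$. Applied to affine functions, this gives $x_0\in\operatorname{conv}C(q)$. If $C(q)\subset\{\ell=0\}$, then
$$
\eta-\|x-x_0\|^2+k\ell(x)^2
$$
would be such a harmonic quadratic, for a suitable $k>0$ and small $\eta>0$. So $q$ is full, and $x_0\in\operatorname{int}E(q)$ by (U). This proves (i).

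An lsc function that is bounded below is the supremum of its quadratic minorants. Hence $\sup_tv(t)=R(x_0)$. By continuity, the supremum is unchanged when restricted to $\{t:v(t)<R(x_0)\}$. This proves (ii).

For (iii), let $q$ attain $v(t)$ with $t>t_0$, and put $D=q-q_0$. Then $D\le0$ on $E(q_0)$, $D(x_0)<0$, and $D\ge0$ on $\partial E(q)$. So $D$ is strictly convex on every line through $x_0$, and $\{D\le0\}$ is an ellipsoid between $E(q_0)$ and $E(q)$.

As $t\downarrow t_0$, both $\nabla^2D$ and $D(x_0)$ tend to zero. So does $\nabla D(x_0)$, because $D\le0$ on a fixed ball around $x_0$. Since $R-q_0=D$ on $C(q)$, the set $C(q)$ eventually lies in any given neighbourhood of $C(q_0)$. Thus the convex body $E(q_0)$ is a Hausdorff limit of ellipsoids, and is one itself. ∎

**THEOREM 4.4.** *Assume (U). A full minorant is determined by its trace. The traces form an interval with interior $I=(t_-,\infty)$, where $t_-\ge-\infty$. The full minorants $q_t$ of trace $t\in I$ form a chain with $E_t=E(q_t)$ and envelope $R$. Moreover, $\operatorname{dom}R\subseteq\overline\Omega$.*

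*Proof.* *Ordering.* Let $q\ne q'$ be full minorants, with ellipsoids $E,E'$, and put $D=q'-q$. Take $x\in\operatorname{int}E$ and $y\in\partial E'\setminus E$. For $z\in[x,y]$ near $y$, (U) gives
$$
\frac{D(z)}{\|z-x\|^2}\le\frac{(R-q)(z)}{\|z-x\|^2}\le\frac{(R-q)(y)}{\|y-x\|^2}=\frac{D(y)}{\|y-x\|^2}.
$$
Differentiating along the segment at $y$ yields $\frac12\nabla D(y)^T(y-x)\ge D(y)$. By continuity,
$$
D[x,y]\le0\qquad\text{for }x\in E,\ y\in\partial E'\setminus E.\tag{10}
$$

Suppose that neither ellipsoid contains the other. Then (10), and its counterpart with $q$ and $q'$ exchanged, give $D[x,y]=0$ for $x\in\partial E\setminus E'$ and $y\in\partial E'\setminus E$. Since $n\ge2$, these non-empty relatively open sets both affinely span $\mathbb R^n$. Hence $D=0$, a contradiction.

So we may assume that $E\subseteq E'$. If $E\ne E'$, then $\partial E'\setminus E$ is dense in $\partial E'$, and (10) extends to $E\times E'$. If $E=E'$, take coordinates in which $E$ is the unit ball. Then $D$ is a multiple of $\|x\|^2-1$, so again $D[x,y]\le0$ on $E\times E'$, after exchanging $q$ and $q'$ if necessary.

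If $D(x)=0$ at some $x\in\operatorname{int}E$, the affine function $D[x,\cdot]$ has an interior maximum and vanishes identically. The same then holds for $D[\cdot,y]$ for each $y\in E'$, so $D=0$. Thus $D<0$ on $\operatorname{int}E$. Since $D\ge0$ on $\partial E'$, we conclude that
$$
\nabla^2D\succ0,\qquad E\subseteq\{D\le0\}\subseteq E'.\tag{11}
$$
The full minorants are therefore strictly ordered by trace, their ellipsoids increase, and (C2) holds. Lemma 4.3(i) gives the form of $I$.

*Smoothness.* Normalize the equation of an ellipsoid to have trace one. It then depends continuously on the ellipsoid. By (11), $D_{st}=(q_t-q_s)/(t-s)$ is the equation of an ellipsoid between $E_s$ and $E_t$. Hence $q_t$ is locally Lipschitz in $t$, including at $t_-$ if that trace occurs.

Fix $t\in I$, and let $E^-\subseteq E^+$ be the left and right limits of $E_s$ at $t$. Both are ellipsoids. Let $e^-$ be the equation of $E^-$. For $s<t$ we have $D_{st}=\lim_{s'\uparrow t}D_{ss'}$, so the ellipsoid of $D_{st}$ lies between $E_s$ and $E^-$. Thus $D_{st}\to e^-$ as $s\uparrow t$.

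Apply (C2) to $D_{st'}$, and let first $t'\downarrow t$ and then $s\uparrow t$. This gives $e^-[x,y]\le0$ on $E^-\times E^+$. When $E^-$ is the unit ball, this says that $x^Ty\le1$ for all $\|x\|\le1$ and $y\in E^+$. Hence $E^+=E^-$. So $E_t$ is continuous, $q_t$ is $C^1$, and $\dot q_t$ is the equation of $E_t$. This is (C1).

*Growth.* Fix $s\in I$ and a ball in $E_s$ with centre $x$ and radius $\rho$. For $t>s$, the quadratic $D_t=q_t-q_s$ is non-positive on this ball. Averaging over its boundary gives
$$
D_t(x)\le-\rho^2(t-s)/(2n)\longrightarrow-\infty .
$$
Given $k$, choose a minorant $r$ with Hessian $kI_n$. For large $t$, the function $q_t-r$ is negative at $x$ and non-negative on $\partial E_t$. Hence $Q_t\succ kI_n$, which proves (C3).

*The envelope.* By Lemma 4.3(ii) and (U), $\sup_tq_t=R$ on $\Omega$. Let $y\notin\Omega$, and let $y_t$ be the point where $[x,y]$ meets $\partial E_t$. Since $D_t$ is convex and $D_t(y_t)=(R-q_s)(y_t)\ge0$,
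$$
D_t(y)\ge(R-q_s)(y_t)+\frac{\|y-y_t\|}{\|y_t-x\|}\,|D_t(x)|.
$$
The points $y_t$ move monotonically towards $y$. If $y_t\to y$, lower semicontinuity gives $\sup_tq_t(y)\ge R(y)$. Otherwise $q_t(y)\to+\infty$. The latter case occurs whenever $y\notin\overline\Omega$. ∎

*Proof of Theorems 1.1 and 1.2.* Lemma 3.1 gives (a)$\Leftrightarrow$(b), and Theorem 3.2 gives (c)$\Rightarrow$(a). Lemma 4.2 and Theorem 4.4 give (a)$\Rightarrow$(c) and (d)$\Rightarrow$(c).

Now let $R$ be finite, $C^1$ and two-well, and take the chain of Theorem 4.4. The set $\Omega$ is convex and dense, so $\Omega=\mathbb R^n$. Consider three points. If all lie in $K$, then (5) shows that $R$ is quadratic on the segments joining them, and $T$ vanishes on each pair.

Otherwise, the smallest $E_t$ containing all three has one of them, say $y$, on its boundary. With $h=R-q_t$, (U) and (9) give $\mu_x(z)\le0$ for $x,z\in\operatorname{int}E_t$. By continuity, $T(y,x)=\mu_x(y)\le0$ for all $x\in E_t$. This proves (d).

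Theorem 1.2 follows from Theorems 1.1 and 3.3. ∎

### 4.1 A differential test

Write $q_t(x)=\frac12z^TA_tz$, where $z=(x^T,1)^T$ and $A_t$ is symmetric. Under (C1), $\dot A_t$ has $n$ positive eigenvalues and one negative eigenvalue. Its non-zero isotropic vectors are the multiples of $(x^T,1)^T$ with $x\in\partial E_t$. Define
$$
\Sigma_t=\dddot A_t-\tfrac32\ddot A_t\dot A_t^{-1}\ddot A_t,
$$
which is a form of the matrix Schwarzian derivative.

**THEOREM 4.5.** *A $C^3$ curve satisfying (C1) satisfies (C2) if and only if, for every $t$, $z^T\dot A_tz=0$ implies $z^T\Sigma_tz\ge0$.*

*Proof.* Let $z=(x^T,1)^T$ with $x\in\partial E_t$, and extend $z$ by solving $\dot A\dot z=-\frac12\ddot Az$. Then $z^T\dot Az$ stays zero, so $z(t\pm h)$ represent points of $\partial E_{t\pm h}$. Taylor expansion gives
$$
\begin{aligned}
z(t-h)^T(A_{t+h}-A_{t-h})z(t+h)
&=h^3\Big(\tfrac13z^T\dddot Az+2z^T\dot A\ddot z-2\dot z^T\dot A\dot z\Big)+o(h^3)\\
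&=-\tfrac23h^3z^T\Sigma z+o(h^3).
\end{aligned}
$$
Thus (C2) implies the sign condition.

For the converse we use Riccati comparison [7], in the indefinite setting of [2]. We also use Finsler's lemma in the following form [13]: if $B$ is indefinite and $z^TBz=0$ implies $z^T\Sigma z\ge0$, then $\Sigma\succeq\kappa B$ for some real $\kappa$. Let $\kappa(t)$ be the largest number with $\Sigma_t\succeq\kappa(t)\dot A_t$. It is locally bounded and upper semicontinuous.

Fix $s$. For $t>s$, the quadratic $q_t-q_s$ is strictly convex and is negative on $\operatorname{int}E_s$. Hence $M=A_t-A_s$ is invertible. Put $W=\dot AM^{-1}\dot A-\frac12\ddot A$. Direct differentiation gives
$$
\dot W=\tfrac12\ddot A\dot A^{-1}W+\tfrac12W\dot A^{-1}\ddot A-W\dot A^{-1}W-\tfrac12\Sigma.
$$
Let $\ddot\phi+\kappa\phi/2=0$ with $\phi(s)=0$ and $\dot\phi(s)=1$. While $\phi>0$, put
$$
u=\dot\phi/\phi,\qquad V=u\dot A-W,\qquad X=\tfrac12\dot A^{-1}(W+u\dot A-\ddot A).
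$$
Then, almost everywhere,
$$
\dot V+X^TV+VX=\tfrac12(\Sigma-\kappa\dot A)\succeq0.
$$
As $t\downarrow s$, we have $V=O(1)$ and $X=I_{n+1}/(t-s)+O(1)$. An invertible solution of $\dot\Phi=X\Phi$ is therefore $O(t-s)$. The matrix $\Phi^TV\Phi$ is non-decreasing and tends to zero at $s$, so $V\succeq0$. Testing this on a positive direction of $\dot A$ bounds $u$ locally from below. Hence $\phi$ has no second zero.

Now let $z=(x^T,1)^T$ with $x\in\operatorname{int}E_s$. Put $\xi=\dot A^{-1}Mz$ and $\nu=\xi^T\dot A\xi$. Then $\nu<0$ for $t$ slightly above $s$, and
$$
\dot\nu=2\xi^TW\xi\le2u\nu .
$$
So $\nu<0$ for all $t>s$. Consequently $\dot A_t$ is positive definite on the $\dot A_t$-orthogonal complement of $\xi$. It follows that
$$
(q_t-q_s)[x,y]=\tfrac12(y^T,1)\dot A_t\xi
$$
has no zero for $y\in E_t$. It is negative at $y=x$, hence on all of $E_t$. Continuity in $x$ gives (C2). ∎

**Remark 3.** For a radial curve $q_t=t\|x\|^2-a(t)$, the test reads $\dddot a\,\dot a\le\frac32\ddot a^2$. For $a(t)=t^\beta$ with $\beta>0$, this means $\beta\ge1$. Up to scaling, (TRS) is the borderline case $\beta=1$, and ($p$-RS) is the case $\beta=p/(p-2)$.

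## 5. Application to norms, polynomials and an ellipsoid constraint

We begin with the new regularizers.

*Proof of Theorem 1.5.* Let $q_t$ be the quadratic in braces in (3). Its derivative is
$$
\dot q_t(x)=\sum_k\gamma_kt^{\gamma_k-1}\|B_kx-d_k\|^2+e(x).
$$
This is strictly convex in $x$, non-increasing in $t$, and tends to $e(x)$ as $t\to\infty$. It therefore takes negative values exactly for $t$ in an interval $I=(t_-,\infty)$. Restricting the supremum to $I$ does not change $R$. Conditions (C1) and (C3) follow.

For $0<s<t$ and $0<\gamma<1$,
$$
0<\frac{t^\gamma-s^\gamma}{t-s}<\gamma(st)^{(\gamma-1)/2}.
$$
This is Löwner's two-point inequality [11] for $t^\gamma$. It follows from $\sinh(\gamma\tau)<\gamma\sinh\tau$ with $e^{2\tau}=t/s$. Hence, for any vectors $u,v$,
$$
\frac{t^\gamma-s^\gamma}{t-s}\,u^Tv\le\frac\gamma2\big(s^{\gamma-1}\|u\|^2+t^{\gamma-1}\|v\|^2\big),
$$
with equality only if $u=v=0$. Convexity gives $e[x,y]\le\frac12(e(x)+e(y))$. Summing, we obtain
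$$
\frac{(q_t-q_s)[x,y]}{t-s}\le\frac{\dot q_s(x)+\dot q_t(y)}2.\tag{12}
$$
Equality forces $B_kx=d_k=B_ky$ for all $k$, and hence $x=y$. So (C2) holds and is strict for $x\ne y$. Theorem 3.3 completes the proof. ∎

To obtain the explicit forms given in the introduction, note that for $\beta\ge0$ and $\eta>0$,
$$
\sup_{t>0}\{t^{1-2/p}\beta-t\eta\}=c_p\,\beta^{p/2}\eta^{1-p/2},\qquad c_p=\frac2p\Big(1-\frac2p\Big)^{p/2-1}.
$$
This yields ($p$-RS) and (4). For $e=-1$, it also yields
$$
\max_k c_{p_k}\|B_kx-d_k\|^{p_k}\le R(x)\le\sum_kc_{p_k}l^{p_k/2-1}\|B_kx-d_k\|^{p_k}.
$$
The matrices $B_k^TB_k$ need not commute, and the terms need not have a common centre.

*Proof of Theorem 1.4.* Part (i) is Proposition 4.1. For the other parts, take the chain of Theorem 4.4.

(ii) The quadratics $q_t(x)$ and $q_t(-x)$ are full minorants with the same trace, so $b_t=0$. For each $\lambda>0$, the function $\lambda^pq_t(x/\lambda)$ is a minorant. At $x\in\partial E_t$ it is largest when $\lambda=1$, which gives
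$$
\tfrac12(p-2)x^TQ_tx+pa_t=0.
$$
Hence $N^p=q_t$ is constant on $\partial E_t$. So $E_t$ is a ball of the norm $N$ centred at the origin.

(iii) The polynomial $R-q_t$ and its gradient vanish on $\partial E_t$. They are therefore divisible by $\dot q_t$. In particular, $x^T\dot Q_tx$ divides the leading homogeneous part of $R$. Only finitely many such divisors have trace one, so $\dot Q_t$ is constant by continuity.

Suppose that the affine function $\dot q_t-\dot q_s$ is non-constant for some $s<t$. Since $n\ge2$, the polynomial $\dot q_s$ is non-constant on its zero hyperplane. Thus $\dot q_s$ and $\dot q_t$ have a common complex zero. At that point, $q_t-q_s$ and its gradient vanish. But the only critical point of $q_t-q_s$ is its real minimizer, where it is negative.

This contradiction shows that the $\dot q_t$ differ only by constants. Hence $R-q_s=\sup_t(q_t-q_s)$ is a function of $\dot q_s$, as claimed.

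(iv) Let $R_0=(\sigma/p)\|x\|^p$, and let $T_0$ be its trapezoidal error. If quadratics $r,r'$ agree with $R_0$ to first order at $x,y$ respectively, then $T_0(x,y)=-(r'-r)[x,y]$. The strict form of (12) therefore gives $T_0(x,y)>0$ whenever $0<\|x\|<\|y\|$.

Each $E_t$ lies in $X$. If $\partial E_t$ meets $\operatorname{int}X$, then $q_t$ agrees with $R_0$ to first order on a relatively open piece of $\partial E_t\setminus\{0\}$. So $T_0$ vanishes on pairs from this piece, and the norm is constant there. Thus $E_t$ is a ball centred at the origin. If $\partial E_t$ misses $\operatorname{int}X$, then $E_t=X$.

Suppose that $X$ is not a centred ball. By continuity, either all $E_t$ equal $X$, or all are centred balls. In the first case, (5) makes $R_0$ quadratic on $X$, which is false. In the second, $R-q_s$ is radial, so its domain $X$ is invariant under rotations. Hence $X=\mathbb R^n$. ∎

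## 6. Conclusions

For $n\ge2$ and superquadratic growth, we have identified the class of subproblems to which (TRS) and ($p$-RS) belong. If no quadratic model produces three strict local minimizers, then the regularizer is the envelope of a chain, and its subproblem has an exact scalar dual. Ellipsoids are forced, but radial symmetry is not: the ellipsoids may move and change shape as they grow.

Two questions remain open here. One is to describe the regularizers that allow at most $k$ strict local minimizers when $k\ge3$. The other concerns (4), which is a different model from the CDT problem and does not solve it. Its convergence and practical value inside a method for constrained optimization have yet to be studied.

## References

[1] W. Ai, M. Zhang, and J. Yuan, *New results on the local-nonglobal minimizers of the generalized trust-region subproblem*, preprint (2024). arXiv:2409.01697.

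[2] L. Andersson and R. Howard, *Comparison and rigidity theorems in semi-Riemannian geometry*, Comm. Anal. Geom. 6 (1998), pp. 819–877.

[3] T.F. Banchoff, *The spherical two-piece property and tight surfaces in spheres*, J. Differential Geom. 4 (1970), pp. 193–205.

[4] T.E. Cecil and P.J. Ryan, *Tight and Taut Immersions of Manifolds*, Pitman, Boston, 1985.

[5] M.R. Celis, J.E. Dennis, and R.A. Tapia, *A trust region algorithm for nonlinear equality constrained optimization*, in *Numerical Optimization*, SIAM, Philadelphia, 1985, pp. 71–82.

[6] A.R. Conn, N.I.M. Gould, and Ph.L. Toint, *Trust-Region Methods*, SIAM, Philadelphia, 2000.

[7] J.-H. Eschenburg and E. Heintze, *Comparison theory for Riccati equations*, Manuscripta Math. 68 (1990), pp. 209–214.

[8] W. Gander, *Least squares with a quadratic constraint*, Numer. Math. 36 (1981), pp. 291–307.

[9] Y. Hsia, R.-L. Sheu, and Y.-X. Yuan, *Theory and application of p-regularized subproblems for p > 2*, Optim. Methods Softw. 32 (2017), pp. 1059–1077.

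[10] F. John, *Extremum problems with inequalities as subsidiary conditions*, in *Studies and Essays Presented to R. Courant*, Interscience, New York, 1948, pp. 187–204.

[11] K. Löwner, *Über monotone Matrixfunktionen*, Math. Z. 38 (1934), pp. 177–216.

[12] J.M. Martínez, *Local minimizers of quadratic functions on Euclidean balls and spheres*, SIAM J. Optim. 4 (1994), pp. 159–176.

[13] J.J. Moré, *Generalizations of the trust region problem*, Optim. Methods Softw. 2 (1993), pp. 189–209.

[14] Y. Nesterov and B.T. Polyak, *Cubic regularization of Newton method and its global performance*, Math. Program. 108 (2006), pp. 177–205.

[15] M. Song, Y. Xia, and H. Liu, *Local optimality conditions for a family of hidden convex optimization*, INFORMS J. Optim. 5 (2023).

[16] J. Wang, M. Song, and Y. Xia, *Trust-region and p-regularized subproblems: local nonglobal minimum is the second smallest objective function value among all first-order stationary points*, preprint (2021). arXiv:2108.07963.

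[17] L. Zeng and T.K. Pong, *ρ-regularization subproblems: Strong duality and an eigensolver-based algorithm*, preprint (2021). arXiv:2109.01829.
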